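# Second-Order Bounds on Satisfiability Thresholds for Asymmetric Random CSPs via Complex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Ermon bounded the satisfiability threshold of the random CSP generated by any boolean constraint function. Their lower bound pays a "symmetrization penalty" that their first moment upper bound does not, and they asked whether the threshold itself pays it.

We answer this question in terms of a normalized first-level Fourier weight $q$. For every nonconstant constraint function with mean bounded away from 0, the threshold lies below the first moment bound by a relative amount of at least $(1-O(q))\,q^2/(4\ln 2)$. Both the exponent and the constant are best possible. We prove a matching bound, as $q\to0$, for monotone functions that have mean bounded away from 0 and 1 and are sensitive to noise of rate $o(1/\ln(1/q))$. For these functions the method of Wei and Ermon must lose at least $(1-o(1))\,q/\ln2$, so the true penalty is proportional to the square of theirs. For example, recursive majority of depth $d$ has threshold $1-(1+o(1))(9/16)^d/(4\ln 2)$.

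## 1 Introduction

The two basic tools for locating the satisfiability threshold of a random constraint satisfaction problem (CSP) are the first and second moments of the number of solutions. The second moment fails when the constraint function favors one value of some input. Solutions then lean toward the value that each variable's occurrences favor, and so they are correlated with each other.

Achlioptas and Peres (2004) dealt with this for $k$-SAT by weighting solutions so that the bias cancels. Wei and Ermon (2017) extended the idea to arbitrary constraint functions, allowing weights of either sign. They showed that the cancellation has a price, which keeps their method away from the first moment bound. They left open whether an upper bound can reflect this price or whether it comes only from the method.

Other general results on random CSPs typically assume that the bias is absent (Montanari, Restrepo, and Tetali 2011; Coja-Oghlan, Kapetanopoulos, and Müller 2020). Asymmetry has been overcome for particular models. For $k$-SAT with large $k$ this was done by Coja-Oghlan and Panagiotou (2013) and Ding, Sly, and Sun (2015). The $k$-SAT threshold is now known to exist for every $k$ (Carenini 2026) and to satisfy a variational formula (Panchenko 2026). For the Ising perceptron, Kim and Roche (1998) and Talagrand (1999) improved on the first moment bound. The capacity predicted by Krauth and Mézard (1989) was later obtained by Ding and Sun (2019) and Huang (2024), under numerical conditions verified by Shmalo (2026). These results each concern one type of constraint.

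In this paper, we show that the penalty is real and that the method can overstate it by a square root. We first give an upper bound that holds for every nonconstant constraint function and improves on the first moment whenever the penalty is positive. We then give a lower bound for noise-sensitive functions. For recursive majority and for a range of tribes functions, the two bounds determine the distance from the threshold to the first moment bound up to a factor $1+o(1)$. We know of no earlier result that determines even the order of this distance for these functions.

The constant we find is the one suggested by expanding the replica symmetric formula of Krauth and Mézard at small overlap. Our lower bound does not use that formula. It places the weighted count of Wei and Ermon in a family with two complex parameters and applies the maximum principle. Second moments at complex parameters were used by Eldar and Mehraban (2018) and Bencs et al. (2025) to count zeros of partition functions. We also treat low-degree and high-degree terms separately, as Aizenman, Lebowitz, and Ruelle (1987) did for spin glasses.

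## 2 Notation and Preliminaries

### 2.1 Random CSPs

Let $f:\{-1,1\}^k\to\{0,1\}$ be nonconstant, with $k\ge2$, and let $U=f^{-1}(1)$. A constraint consists of indices $I=(i_1,\dots,i_k)$ and signs $s\in\{-1,1\}^k$. An assignment $\sigma\in\{-1,1\}^n$ satisfies it if $\sigma_{I,s}=(s_1\sigma_{i_1},\dots,s_k\sigma_{i_k})$ lies in $U$. The random CSP $C_f(n,m)$ has $m=rn$ uniformly random constraints, with no repeated index inside a constraint and no repeated constraint. We ignore the rounding of $rn$.

We do not assume that a sharp threshold exists. Instead we bound the two quantities

$$r_f^-=\sup\{r:\liminf_n\Pr[C_f(n,rn)\text{ is satisfiable}]>0\},$$

$$r_f^+=\inf\{r:\lim_n\Pr[C_f(n,rn)\text{ is satisfiable}]=0\},$$

which satisfy $r_f^-\le r_f^+$. When $f$ runs through a sequence, the limit in $n$ is always taken first.

### 2.2 Fourier Expansion of Boolean Functions

We write $\hat f(S)=\mathrm E[f(u)\prod_{j\in S}u_j]$ for uniform $u$. Let $p=\hat f(\emptyset)$ and $w=f/p$, and set

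$$h_j=\hat w(\{j\}),\qquad W_d=\sum_{|S|=d}\hat w(S)^2,\qquad W=W_1,\qquad g(\rho)=\sum_{d\ge0}W_d\rho^d .$$

With independent constraints, the expected number of solutions is $e^{n\Sigma(r)}$, where

$$\Sigma(r)=\ln2+r\ln p=\Big(1-\frac r{r_{f,\rm up}}\Big)\ln 2,\qquad r_{f,\rm up}=\frac{\ln2}{\ln(1/p)} .$$

**Definition 1 (Asymmetry and noise stability).** Let $q=r_{f,\rm up}W$ and $\epsilon=(g(3/4)-1)^{1/3}$.

Jensen's inequality gives $e^W\le\mathrm E_{u\in U}\,e^{h\cdot u}\le e^{W/2}/p$. Hence $q\le2\ln2$.

Let $\pi(\delta)=p\,g(1-2\delta)$. This is the probability that a uniform element of $U$ stays in $U$ when each bit is flipped independently with probability $\delta$. Let $H$ be the binary entropy in nats.

**Definition 2 (Local entropy).** Let $\phi(r)=\max_{0\le\delta\le1/4}\{H(\delta)+r\ln\pi(\delta)\}$.

Thus $\phi(r)$ is the exponential rate of the expected number of solutions near a given solution. It is nonnegative and nonincreasing in $r$.

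**Example 1 (Recursive majority).** Compose 3-MAJORITY with itself to depth $d$. Then $p=1/2$ and $r_{f,\rm up}=1$, and $g-1$ is the $d$-fold iterate of $\rho\mapsto\frac34\rho+\frac14\rho^3$. Hence $q=(3/4)^d$.

## 3 Main Results

Our upper bound needs only the Fourier coefficients of degree at most one.

**Theorem 1.** *There is an absolute constant $C$ such that every nonconstant $f$ satisfies*

$$r_f^+\le r_{f,\rm up}\left(1-\frac{q^2}{\big(4+Cq\ln(e/p)\big)\ln2}\right).$$

*Proof Sketch.* If we condition on an assignment being a solution, two occurrences of the same variable tend to favor the same value. A typical instance shows no such agreement. We therefore take the first moment over typical instances only, in the spirit of Kim and Roche (1998) and Talagrand (1999). The full proof is in the appendix. ∎

Our main theorem is the corresponding lower bound.

**Theorem 2.** *For every $p_0\in(0,1/2]$ there is a constant $C_0$ with the following property. Suppose that $p_0\le p\le1-p_0$, that $q>0$, and that $\eta=C_0\sqrt{\epsilon\ln(4/q)}$ is at most 1. If $r>\epsilon$ and*

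$$\Sigma(r)\ge(1+\eta)\frac{q^2}{4}+\phi(r-\epsilon),\tag{1}$$

*then $\liminf_n\Pr[C_f(n,r'n)\text{ is satisfiable}]\ge1-C_0\epsilon$ for all $r'<r$. In particular, $r_f^-\ge r$.*

The constants in both theorems are independent of the arity.

### 3.1 Connecting the Bounds with the Symmetrization Penalty

Let $B=\mathrm E[f(u)uu^T]$. When $B$ is invertible, the lower bound of Wei and Ermon is $r_{f,\rm low}=c/(2(1-c))$, where $c=p-p^2h^TB^{-1}h$. Their penalty is $p-c$, which is positive exactly when $q>0$. Their Lemma 8 shows that no choice of weight takes their argument past

$$r_{f,\rm bar}=\frac{\ln2}{\ln(1/c)} .$$

We have $\|B/p-\mathrm{Id}\|\le\sqrt{2W_2}$. So if $\epsilon\to0$ with $p$ bounded away from 0 and 1, then $1-c/p=(1+o(1))W$ and

$$1-\frac{r_{f,\rm bar}}{r_{f,\rm up}}=(1+o(1))\frac q{\ln2}.\tag{2}$$

**Corollary 1.** *Let $f$ run through monotone functions with $p_0\le p\le1-p_0$.*

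*(a) We have $r_f^\pm/r_{f,\rm up}\to1$ if and only if $q\to0$. In that case $1-r_f^-/r_{f,\rm up}\le q^{\Omega(1)}$.*

*(b) Suppose that $q\to0$ and that $\pi(\delta_*)$ stays bounded away from 1 for some $\delta_*=o(1/\ln(1/q))$. Then*

$$1-\frac{r_f^\pm}{r_{f,\rm up}}=(1+o(1))\frac{q^2}{4\ln2}=\Big(\frac{\ln2}4+o(1)\Big)\Big(1-\frac{r_{f,\rm bar}}{r_{f,\rm up}}\Big)^2.\tag{3}$$

### 3.2 Constraint Functions in Figure 1

Wei and Ermon tabulate a composition of majorities and run experiments on tribes. We apply our bounds to both kinds of function.

**Corollary 2.** *For recursive majority of depth $d\to\infty$,*

$$r_f^\pm=1-\frac{1+o(1)}{4\ln2}\Big(\frac9{16}\Big)^d .$$

In particular, the constant 4 in Theorem 1 cannot be lowered.

The function $\mathrm{TRIBES}_{a,b}$ is the OR of $b$ disjoint ANDs of width $a$.

**Corollary 3.** *Let $f=\mathrm{TRIBES}_{a,b}$ with $a\to\infty$ and $b2^{-a}\to\lambda\in(0,\infty)$. Put*

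$$\vartheta=\frac{\lambda e^{-\lambda}}{-(1-e^{-\lambda})\ln(1-e^{-\lambda})}.$$

*Then $1-r_f^\pm/r_{f,\rm up}=2^{-(\min(2,\vartheta)+o(1))a}$. If $\vartheta>2$, then (3) holds.*

Both cases occur: $\lambda=\ln2$ gives $\vartheta=1$, and $\lambda=2$ gives $\vartheta\approx2.15$. The case $\vartheta<2$ shows that the term $\phi$ cannot be dropped from (1), even for monotone functions.

| $f$ | Gap of $r_{f,\rm low}$ | Gap of $r_{f,\rm bar}$ | Gap of $r_f^\pm$ |
|---|---|---|---|
| Recursive majority | $\frac12+o(1)$ | $\sim(3/4)^d/\ln2$ | $\sim(9/16)^d/(4\ln2)$ |
| Tribes, $\vartheta>2$ | $\Theta(1)$ | $\Theta(a2^{-a})$ | $\Theta(a^24^{-a})$ |
| Tribes, $\vartheta\le2$ | $\Theta(1)$ | $\Theta(a2^{-a})$ | $2^{-(\vartheta+o(1))a}$ |

*Figure 1: The gap of a density $r$ is $1-r/r_{f,\rm up}$.*

## 4 Proof Strategy

Fix $f$ and $r$ as in Theorem 2. We sample all $mk$ indices independently, which the appendix justifies. The letter $C$ denotes constants that depend only on $p_0$. The hypothesis $\eta\le1$ gives $\epsilon\le C_0^{-2}$, so we may assume that $\epsilon$ is small in terms of $p_0$. We have

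$$r\le r_{f,\rm up}\le C,\qquad W,W_2\le2\epsilon^3,\qquad rW\le q\le C\epsilon^3 .$$

The first lemma lets us adjust each first-level coefficient of the weight separately. Lemmas 1 to 4 are proved in the appendix.

**Lemma 1.** *There are real functions $\psi_1,\dots,\psi_k$ that vanish outside $U$ and satisfy $\hat\psi_j(\emptyset)=0$, $\hat\psi_j(\{i\})=h_j\mathbf 1(i=j)$, and*

$$\Big\|\sum_jt_j\psi_j\Big\|_2^2\le\frac{1+\epsilon}p\sum_jt_j^2h_j^2\qquad\text{for all }t\in\mathbb R^k.$$

Let $\psi=\sum_j\psi_j$ and $w_*=w-\psi$. Up to scaling, $w_*$ is the weight of Wei and Ermon. For $\xi\in\mathbb C^n$, define

$$w_{\xi,I}=w_*+\sum_j\xi_{i_j}\psi_j .$$

This weight vanishes outside $U$, has mean 1, and has first-level coefficients $h_j\xi_{i_j}$.

Given $\zeta,y\in\mathbb C$, choose $\beta$ with $\beta^2=y-\zeta^2$. Let $\tau$ be uniform in $\{-1,1\}^n$ and put $\xi_v=\zeta+\beta\tau_v$, so that $\mathrm E\xi_v=\zeta$ and $\mathrm E\xi_v^2=y$. With $\sigma$ uniform, our weighted count is

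$$X(\zeta,y)=\mathrm E_{\sigma,\tau}\prod_{\ell=1}^mw_{\xi,I_\ell}(\sigma_{I_\ell,s_\ell}).\tag{4}$$

This expression is even in $\beta$, so it is a polynomial in $(\zeta,y)$. Its expectation over the instance is 1, and *it is identically zero when the instance is unsatisfiable*. The value $X(1,1)$ is the normalized number of solutions, and $X(0,0)$ is the variable of Wei and Ermon.

We always take $|\zeta|\le3$ and $|y|\le2/\epsilon$. Then $M=|\zeta|+|\beta|$ satisfies

$$(1+M)^2W\le C\epsilon^2.\tag{5}$$

For fixed indices, expand $X$ in the Fourier basis of the $mk$ signs, and let $X^{=d}$ be the part of degree $d$. Norms of random variables are $L^2$ norms over the instance.

To compute these norms, let $x$ be uniform in $\{-1,1\}^n$ and let $\xi'$ be a copy of $\bar\xi$, with $x,\xi,\xi'$ independent. Angle brackets denote averages over $v\in[n]$. For example, $\langle x\xi\rangle=\frac1n\sum_vx_v\xi_v$. We write $\rho=\langle x\rangle$.

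**Lemma 2.** *We have $\sum_d\theta^d\|X^{=d}\|^2=\mathrm E\,\Gamma(\theta)^m$, where*

$$\Gamma(\theta)=\sum_d\theta^d\Gamma_d,\qquad\Gamma_d=\mathrm E_I\sum_{|S|=d}\hat w_{\xi,I}(S)\,\hat w_{\xi',I}(S)\prod_{j\in S}x_{i_j}.$$

*Here $\Gamma_0=1$ and $\Gamma_1=W\langle x\xi\xi'\rangle$. For $d\ge2$, $\Gamma_d$ is a real linear combination of the terms*

$$\rho^d,\quad\rho^{d-e}\langle x^e\xi\rangle,\quad\rho^{d-e}\langle x^e\xi'\rangle,\quad\rho^{d-e}\langle x^e\xi\xi'\rangle,\quad\rho^{d-e-e'}\langle x^e\xi\rangle\langle x^{e'}\xi'\rangle$$

*with $e,e'\in\{0,1\}$. Let $\Gamma_d^+$ be the same combination with each coefficient replaced by its absolute value. Write $R_d\rho^d$ for its value when all $\xi_v$ and $\xi'_v$ equal $M$. Then $R(t)=\sum_{d\ge2}R_dt^d$ satisfies $R(3/4)\le C\epsilon$.*

Since $|\Gamma_1|\le WM^2$ and $|\Gamma_d|\le R_d|\rho|^{d-2}$ for $d\ge2$, there is a constant $C_1$ such that

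$$\sum_d\theta^d|\Gamma_d|\le1+C_1\epsilon\qquad\text{whenever }0\le\theta\le\tfrac32\text{ and }\theta|\rho|\le\tfrac34.\tag{6}$$

### 4.1 Bounding the Second Moment by Degree

Let $D=\lceil C_2\epsilon n\rceil$, where the constant $C_2$ is chosen so that $(2/3)^D(1+C_1\epsilon)^m\le e^{-\epsilon n}$. Split $X=X^{\le D}+X^{>D}$, and let $V=nq^2/2$. The next two lemmas hold for all large $n$.

**Lemma 3.** *We have $\|X^{\le D}(0,0)\|^2\le1+C\epsilon$, and in general*

$$\|X^{\le D}(\zeta,y)\|^2\le2\exp\Big(V\big[(1+C\epsilon)|y|^2+C\epsilon\big]\Big).$$

**Lemma 4.** *If $|\zeta-1|\le q^2$, then*

$$\|X^{>D}(\zeta,y)\|^2\le Cn\exp\Big(V\Big[-\frac{1+\eta}2+(1+C\epsilon)|y-1|^2+C\epsilon\Big]\Big).$$

The low-degree part is dominated by pairs of constraints that share a variable, and each such pair carries a factor $y$. Its bound is therefore best at $y=0$. The bound on the high-degree part is best for the plain solution count, at $y=1$. At the midpoint $y=1/2$, each exponent grows by about $V/4$. The total is $nq^2/4$, which explains the constant in (1).

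### 4.2 Proving the Main Theorem

*Proof of Theorem 2.* Let $\mathcal N$ be the event that the instance is unsatisfiable. Since $X$ vanishes on $\mathcal N$, we may define

$$G(\zeta,y)=\mathbf 1_{\mathcal N}X^{\le D}(\zeta,y)=-\mathbf 1_{\mathcal N}X^{>D}(\zeta,y).$$

This is a polynomial with values in a finite-dimensional Hilbert space. Hence $F=V^{-1}\ln\|G\|^2$ is subharmonic in each variable, where we allow the value $-\infty$. By Lemmas 3 and 4, there is $\epsilon'=C\epsilon\ge\epsilon$ such that, for large $n$,

$$F(\zeta,y)\le(1+\epsilon')|y|^2+\epsilon'\qquad\text{if }|\zeta|\le3,\tag{7}$$

$$F(\zeta,y)\le-\frac{1+\eta}2+(1+\epsilon')|y-1|^2+\epsilon'\qquad\text{if }|\zeta-1|\le q^2.\tag{8}$$

We first move $y$ to 0. Fix $\zeta$ with $|\zeta-1|\le q^2$, and consider the subharmonic function

$$J(y)=F(\zeta,y)+(1+2\epsilon')\operatorname{Re}(y^2)$$

on the rectangle $-\eta/6\le\operatorname{Re}y\le1/2$, $|\operatorname{Im}y|\le1/\epsilon$. By (7),

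$$J(y)\le3(\operatorname{Re}y)^2-\epsilon'(\operatorname{Im}y)^2+\epsilon'.$$

So $J\le\eta^2/12+2\epsilon'$ on the left side, and $J\le-1$ on the top and bottom. By (8), $J\le-\eta/2+2\epsilon'$ on the right side.

Take the affine function of $\operatorname{Re}y$ that interpolates between the left and right bounds. It is at least $-1/2$ on the rectangle, so it dominates $J$ on the whole boundary. The maximum principle gives

$$F(\zeta,0)=J(0)\le2\epsilon'+\frac{\frac12\cdot\frac{\eta^2}{12}-\frac\eta6\cdot\frac\eta2}{\frac12+\frac\eta6}\le2\epsilon'-\frac{\eta^2}{24}.\tag{9}$$

Next we move $\zeta$ to 0. On the annulus $q^2\le|\zeta-1|\le2$, the function $F(\zeta,0)$ satisfies (9) on the inner circle. By (7), it is at most $2\epsilon'$ on the outer circle. Comparing it with an affine function of $\ln|\zeta-1|$ gives

$$F(0,0)\le2\epsilon'-\frac{\eta^2}{24}\cdot\frac{\ln2}{\ln(2/q^2)}\le2\epsilon'-\frac{C_0^2\epsilon}{72}\le-\epsilon$$

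once $C_0$ is large. Therefore $\|G(0,0)\|\to0$ as $n\to\infty$.

Finally, the Cauchy–Schwarz inequality and Lemma 3 give

$$1=\mathrm E\,X^{\le D}(0,0)\le\|G(0,0)\|+\sqrt{(1-\Pr[\mathcal N])(1+C\epsilon)} .$$

Hence $\limsup_n\Pr[\mathcal N]\le C\epsilon$. ∎

## 5 Verification of the Hypotheses for Monotone Functions

We first bound the local entropy.

**Lemma 5.** *Let $p_0\le p\le1-p_0$, $r\ge0.9\,r_{f,\rm up}$ and $0<\delta_*\le1/2$. Suppose that $1-\pi(\delta_*)\ge\nu_0>0$. If $\epsilon$ is small in terms of $p_0$ and $\nu_0$, then*

$$\phi(r)\le\exp\big(-r(1-\pi(\delta_*))/\delta_*\big).$$

*Proof.* Let $A=r(1-\pi(\delta_*))/\delta_*$. The function $\pi$ is convex and nonincreasing on $[0,1/2]$, with $\pi(0)=1$. So for $\delta\le\delta_*$,

$$H(\delta)+r\ln\pi(\delta)\le H(\delta)-A\delta\le\ln(1+e^{-A})\le e^{-A}.$$

Choose $\delta_1\in(0,1/4]$, depending only on $p_0$ and $\nu_0$, with $H(\delta_1)\le r\nu_0$. For $\delta_*\le\delta\le\delta_1$, the expression is at most 0. For $\delta_1\le\delta\le1/4$ and every positive integer $N$,

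$$g(1-2\delta)-1\le(4/3)^N\epsilon^3+(1-2\delta_1)^N/p .$$

Thus $\pi(\delta)$ is arbitrarily close to $p$ on this range when $\epsilon$ is small. Since $H(1/4)<0.9\ln2$, the expression is negative there. ∎

We also use Theorem 4 of Keller and Kindler (2013), which quantifies a theorem of Benjamini, Kalai, and Schramm (1999). For monotone $f$ and $0<t\le1$, it gives

$$p^2\big(g(1-t)-1\big)\le20\,(p^2W)^{0.23t}.\tag{10}$$

*Proof of Corollary 1.* If $q$ does not tend to 0, Theorem 1 shows that neither ratio tends to 1.

Now let $q\to0$. By (10), $\epsilon\le q^{\Omega(1)}$, so $\eta\to0$. Suppose that $\phi(\alpha r_{f,\rm up})\to0$ for some fixed $\alpha\in[0.9,1)$. Then Theorems 1 and 2 eventually give

$$(1-o(1))\frac{q^2}4\le\Sigma(r_f^+)\le\Sigma(r_f^-)\le(1+\eta)\frac{q^2}4+\phi(\alpha r_{f,\rm up}).\tag{11}$$

For the last inequality, choose $r$ so that $\Sigma(r)$ equals the right side. Eventually $r-\epsilon\ge\alpha r_{f,\rm up}$, so (1) holds.

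For (a), take $\delta_*=C/\ln(1/q)$ with $C$ large. Then (10) gives $\pi(\delta_*)\le1-p_0/2$, and Lemma 5 gives $\phi(0.9\,r_{f,\rm up})\le q^{\Omega(1)}$. For (b), Lemma 5 gives $\phi(0.9\,r_{f,\rm up})=o(q^2)$. Both claims now follow from (11) and (2). ∎

*Proof of Corollary 2.* By Example 1, $1-\pi(\delta)$ is the $d$-fold iterate at $\delta$ of the increasing map $\nu\mapsto\frac32\nu-\frac32\nu^2+\nu^3$. This map is at least $\frac54\nu$ for $\nu\le1/6$. So $\delta_*=\frac16(4/5)^d$ satisfies $1-\pi(\delta_*)\ge1/6$, and Corollary 1(b) applies. ∎

*Proof of Corollary 3.* We have $p\to1-e^{-\lambda}$ and $\hat f(\{j\})=2^{-a}(1-2^{-a})^{b-1}$. Hence $q=\Theta(a2^{-a})$. Also

$$p\,(1-\pi(\delta))=(1-2^{-a})^b-\big(1-2^{1-a}+2^{-a}(1-\delta)^a\big)^b .$$

For fixed $t>0$, it follows that

$$1-\pi(t/a)\to\frac{e^{-\lambda}\big(1-e^{-\lambda(1-e^{-t})}\big)}{1-e^{-\lambda}} .$$

Given $\vartheta'\in(0,\vartheta)$, take $t$ small and $\alpha$ close to 1. Lemma 5 with $\delta_*=t/a$ then gives $\phi(\alpha r_{f,\rm up})\le2^{-\vartheta'a}$ for large $a$. By (11), it remains to prove that $\Sigma(r_f^+)\ge2^{-(\vartheta+o(1))a}$.

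For this we count locally maximal solutions (Kirousis et al. 1998; Creignou, Daudé, and Dubois 2007). We use independent constraints, each with distinct indices. A satisfiable instance has a solution in which no single $-1$ can be flipped. Assignments with fewer than $n/4$ entries equal to $-1$ form a fraction at most $e^{-n/8}$ of all assignments. Fix any other assignment and condition on its being a solution.

A constraint blocks the flip of a variable only if it has exactly one true tribe and that tribe contains the variable. The conditional probability $p_1$ of exactly one true tribe satisfies $p_1r_{f,\rm up}\to\vartheta\ln2$. Fix $\gamma>0$ and let $r\le r_{f,\rm up}$. Except with probability $e^{-2\gamma^2m}$, there are at most $N=(p_1+\gamma)r_{f,\rm up}n$ such constraints.

Their true tribes occupy independent uniform $a$-subsets of the variables. By negative association, these subsets cover all the $-1$ entries with probability at most $(1-(1-a/n)^N)^{n/4}$. So for large $n$, the probability of satisfiability is at most

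$$e^{n\Sigma(r)}\Big(e^{-n/8}+e^{-2\gamma^2m}+\exp\big(-\tfrac n5e^{-a(p_1+\gamma)r_{f,\rm up}}\big)\Big).$$

For large $a$, this tends to 0 when $\Sigma(r)=\frac16e^{-a(p_1+\gamma)r_{f,\rm up}}$. Since $\gamma$ is arbitrary, the claim follows. ∎

## 6 Conclusion

We have shown that a positive symmetrization penalty always puts the threshold strictly below the first moment bound. For functions with mean bounded away from 0, the relative loss is at least $(1-O(q))q^2/(4\ln2)$. Sufficiently noise-sensitive monotone functions attain this loss asymptotically, so no general upper bound can charge a penalty linear in $q$.

Theorem 2 requires noise sensitivity and a mean bounded away from 0 and 1, so it does not cover $k$-MAJORITY or $k$-SAT. A natural next step is to allow a second-level Fourier weight of constant size, where we expect the constant $1/4$ to change.

## Appendix: Choosing the Weights

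*Proof of Lemma 1.* A uniform element of $U$ has mean $h$ and covariance matrix $\Omega=B/p-hh^T$. We have $\|\Omega-\mathrm{Id}\|\le\sqrt{2W_2}+W\le\epsilon/2$, so $\|\Omega^{-1}\|\le1+\epsilon$. Define

$$\psi_j(u)=h_j\,w(u)\,\big(\Omega^{-1}(u-h)\big)_j .$$

Since $w$ is the density of the uniform distribution on $U$, we get $\mathrm E\psi_j=0$ and $\mathrm E[\psi_ju_i]=h_j\mathbf 1(i=j)$. Since $w^2=w/p$, we also get $\mathrm E[\psi_i\psi_j]=h_ih_j(\Omega^{-1})_{ij}/p$. This gives the norm bound. ∎

We will use the following consequences:

$$\mathrm E[w\psi_j]=0,\qquad\|\psi\|_2^2\le CW,\qquad\sum_j\|\psi_j\|_2^2\le CW.\tag{12}$$

## Appendix: Proofs and Loose Ends

### Proofs

For a power series $P(\theta)$, let $[P]_{\le D}$ be the sum of its coefficients of degree at most $D$. For a polynomial, define $[P]_{>D}$ in the same way.

*Proof of Lemma 2.* In (4), the coefficient of $\prod_\ell\prod_{j\in S_\ell}s_{\ell j}$ is

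$$\mathrm E_{\sigma,\tau}\prod_\ell\Big(\hat w_{\xi,I_\ell}(S_\ell)\prod_{j\in S_\ell}\sigma_{i_{\ell j}}\Big).$$

Write its squared modulus using an independent copy $(\sigma',\tau')$, and put $x_v=\sigma_v\sigma'_v$. Multiply by $\theta^{\sum_\ell|S_\ell|}$, sum over the sets $S_\ell$, and average over the independent tuples $I_\ell$. The result is $\mathrm E\,\Gamma(\theta)^m$. The values of $\Gamma_0$ and $\Gamma_1$ follow from Lemma 1.

Now let $|S|=d\ge2$. Let $\alpha_1(S)$ be the sum of $\hat\psi_j(S)$ over $j\in S$, and let $\alpha_0(S)$ be the sum over $j\notin S$. Let $\alpha'_1(S)$ and $\alpha'_0(S)$ be the corresponding sums of $\hat\psi_j(S)^2$. The indices $i_j$ are independent. So the five kinds of terms have the following coefficients, each summed over $|S|=d$:

$$\hat w_*^2,\qquad\hat w_*\alpha_e,\qquad\hat w_*\alpha_e,\qquad\alpha'_e,\qquad\alpha_e\alpha_{e'}-\mathbf 1(e=e')\,\alpha'_e .$$

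By (12), $\sum_S\hat w_*(S)^2\le W_d+C\sqrt W$ and $\sum_S\alpha'_e(S)\le CW$. We have $\alpha_1^2\le d\alpha'_1$ and $\alpha_0=\hat\psi-\alpha_1$, so $\sum_S\alpha_e(S)^2\le CdW$. Cauchy–Schwarz and (5) now give

$$R_d\le W_d+C\sqrt W+CM\sqrt{dW}+CM^2dW\le W_d+Cd\epsilon .$$

Multiplying by $(3/4)^d$ and summing completes the proof. ∎

*Proof of Lemma 3.* By Lemma 2, $\|X^{\le D}\|^2=\mathrm E[\Gamma^m]_{\le D}$. Regard $x_v,\xi_v,\xi'_v$ as formal variables. We have $\binom mj\le m^j/j!$ and $mW/n\le q$. So the coefficients of $[\Gamma^m]_{\le D}$ are dominated in absolute value by those of

$$P\cdot\prod_v\exp(qx_v\xi_v\xi'_v),\qquad P=\Big[\exp\Big(m\sum_{d\ge2}\theta^d\Gamma_d^+\Big)\Big]_{\le D}.$$

We obtain an upper bound by replacing each monomial in this series with the modulus of its expectation. Let $\mu_j=|\mathrm E\xi_v^j|$, so that $\mu_j\le M^j$ and $\mu_2=|y|$. Let $z=qM^2$, which is at most $C\epsilon^2$.

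Fix a monomial $\prod_vx_v^{a_v}\xi_v^{b_v}(\xi'_v)^{c_v}$ of $P$. Its contribution factors over $v$. An index $v$ that does not occur in the monomial contributes

$$\sum_{j\text{ even}}\frac{q^j}{j!}\mu_j^2\le1+\frac{q^2|y|^2}2+z^4 .$$

An index that does occur contributes

$$\sum_{j:\ j+a_v\text{ even}}\frac{q^j}{j!}\mu_{j+b_v}\mu_{j+c_v}\le M^{b_v+c_v}\cosh(z)\,\mathrm E\,\tilde x_v^{a_v},$$

where the $\tilde x_v$ are independent signs with mean $\tanh z$.

A monomial of $\Gamma_d^+$ involves at most $d+2\le2d$ indices, so a monomial of $P$ involves at most $2D$. We sum over the monomials of $P$ and use $\cosh z\le e^{z^2/2}$. With $\tilde\rho=\langle\tilde x\rangle$, this gives

$$\|X^{\le D}\|^2\le\exp\big(V|y|^2+nz^4+Dz^2\big)\;\mathrm E\big[e^{mR(\theta\tilde\rho)}\big]_{\le D}.$$

If $|\tilde\rho|\le3/4$, the bracket is at most $e^{mR(|\tilde\rho|)}\le e^{C\epsilon n\tilde\rho^2}$, because $R$ has no terms of degree below 2. Otherwise it is at most $(4/3)^De^{mR(3/4)}$, which is again at most $e^{C\epsilon n\tilde\rho^2}$.

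We have $\tilde\rho^2\le2z^2+2(\tilde\rho-\mathrm E\tilde\rho)^2$. By Hoeffding's lemma, $\sqrt n(\tilde\rho-\mathrm E\tilde\rho)$ is 1-subgaussian. Hence $\mathrm E\,e^{tn(\tilde\rho-\mathrm E\tilde\rho)^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Therefore

$$\|X^{\le D}\|^2\le(1+C\epsilon)\exp\big(V|y|^2+C\epsilon nz^2\big).$$

At $(\zeta,y)=(0,0)$ we have $z=0$. In general $nz^2\le CV(1+|y|^2)$. Both claims follow. ∎

*Proof of Lemma 4.* We have $\|X^{>D}\|^2=\mathrm E[\Gamma^m]_{>D}$. If $|\rho|\le1/2$, then (6) with $\theta=3/2$ gives

$$|[\Gamma^m]_{>D}|\le(2/3)^D(1+C_1\epsilon)^m\le e^{-\epsilon n}.$$

If $|\rho|>1/2$, we write $[\Gamma^m]_{>D}=\Gamma(1)^m-[\Gamma^m]_{\le D}$. By (6) with $\theta=3/4$, the last term has modulus at most $e^{C\epsilon n}$. Since $\Pr[|\rho|>1/2]\le2e^{-n/8}$ and $V\le\epsilon n$, we obtain

$$\|X^{>D}\|^2\le3e^{-V}+\mathrm E\big[\mathbf 1(|\rho|>1/2)\,|\Gamma(1)|^m\big].\tag{13}$$

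Fix $x$. Let $\mathcal H$ be the real $L^2$ space of functions of the uniform pair $(I,u)$. Let $T$ be the self-adjoint isometry of $\mathcal H$ that replaces each $u_j$ with $x_{i_j}u_j$. Define $\Psi:\mathbb R^n\to\mathcal H$ by $\Psi\tau=\sum_j\tau_{i_j}\psi_j$. By Lemma 1 and (12),

$$\|\Psi\|^2\le\frac{(1+\epsilon)W}{pn},\qquad\Psi^*w=0 .$$

By Parseval's identity, $\Gamma(1)=\mathrm E_{I,u}[w_{\xi,I}\cdot Tw_{\xi',I}]$. Moreover $w_{\xi,I}=w+(\zeta-1)\psi+\beta\Psi\tau$. The middle term has norm at most $C\epsilon q^2$, and the other two have bounded norm. Hence

$$p\,\Gamma(1)=\gamma+\beta\,\mathbf a\cdot\tau+\bar\beta\,\mathbf a\cdot\tau'+|\beta|^2\,\tau\cdot K\tau'+O(\epsilon q^2),\tag{14}$$

where $\gamma=p\,g(\rho)$, $\mathbf a=p\Psi^*Tw$ and $K=p\Psi^*T\Psi$. The component of $Tw$ orthogonal to $w$ has squared norm $(1-\gamma^2)/p$. Therefore

$$|\mathbf a|^2\le(1+\epsilon)\frac Wn(1-\gamma^2),\qquad\|K\|\le(1+\epsilon)\frac Wn .$$

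We need the following inequality, for real vectors $\mathbf b,\mathbf b'$ and a real matrix $A$ with $\|A\|\le\omega\le1/2$:

$$\mathrm E\exp(\mathbf b\cdot\tau+\mathbf b'\cdot\tau'+\tau\cdot A\tau')\le(1-\omega^2)^{-n/2}\exp(|\mathbf b|^2+|\mathbf b'|^2).\tag{15}$$

To prove it, replace $\tau$ and then $\tau'$ with standard Gaussian vectors. This does not decrease the left side, because $\cosh t\le e^{t^2/2}$. The resulting Gaussian integral has a quadratic form with determinant $\det(\mathrm{Id}-A^TA)\ge(1-\omega^2)^n$ and least eigenvalue at least $1/2$. This gives (15).

Let $\kappa=\max(|\gamma|,p)$. We take absolute values in (14), and use $(\kappa+t)^m\le\kappa^me^{mt/\kappa}$ and $e^{|t|}\le e^t+e^{-t}$. This bounds $\mathrm E_{\tau,\tau'}|p\,\Gamma(1)|^m$ by $\kappa^me^{C\epsilon V}$ times a sum of eight expectations of the form (15). By (5), each of them has

$$\omega=(1+\epsilon)q|\beta|^2/\kappa\le C\epsilon^2,\qquad|\mathbf b|^2=|\mathbf b'|^2\le C\epsilon^2n(1-\gamma^2).$$

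Since $p_0\le p\le1-p_0$, both $1-\gamma^2$ and $\kappa^{-2}-1$ are at most $C(1-\kappa)\le C\ln(1/\kappa)$. So the logarithm of the right side of (15) is at most

$$(1+C\epsilon)V|\beta|^4+C\epsilon^2n\ln(1/\kappa).$$

As $C\epsilon^2\le\epsilon$, we conclude that

$$\mathrm E_{\tau,\tau'}|p\,\Gamma(1)|^m\le8\kappa^{(r-\epsilon)n}\exp\big((1+C\epsilon)V|\beta|^4+C\epsilon V\big).$$

It remains to average over $x$. The event $|\rho|=1-2\delta$ has probability at most $2^{1-n}e^{nH(\delta)}$, and on it $\kappa\le\pi(\delta)$. Also $2^{-n}p^{-m}=e^{-n\Sigma(r)}$. So the expectation in (13) is at most

$$Cn\exp\big(-n\Sigma(r)+n\phi(r-\epsilon)+(1+C\epsilon)V|\beta|^4+C\epsilon V\big).$$

By (1), the first two terms in the exponent add up to at most $-(1+\eta)V/2$. Finally, $|\beta|^4=|y-\zeta^2|^2\le(1+\epsilon)|y-1|^2+C\epsilon$. The term $3e^{-V}$ in (13) is absorbed because $\eta\le1$. ∎

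*Proof of Theorem 1.* In this proof $f$ is arbitrary, indices are independent, and $C$ denotes absolute constants. We may assume that $q>0$. Let $L=\ln(e/p)$, so that $W\le2qL$. Fix $r\in[r_{f,\rm up}/2,r_{f,\rm up}]$ and put $t=rW\le q\le2\ln2$.

Call a pair $e=(\ell,j)$ a slot, and give it the value $z_e=h_js_{\ell j}$. Let $Q$ be the sum of $z_ez_{e'}$ over unordered pairs of distinct slots that hold the same variable. Then $\mathrm EQ=0$ and $\mathrm EQ^2\le nt^2/2$. Negating all occurrences of a variable leaves $Q$ unchanged. Hence

$$\Pr[\text{satisfiable}]\le o(1)+e^{n\Sigma(r)}\,{\Pr}_1[Q\le n^{2/3}],\tag{16}$$

where $\Pr_1$ is the law conditioned on the all-ones assignment being a solution. Under $\Pr_1$, the sign vectors are independent and uniform in $U$, and they are independent of the indices.

Let $\mu=\frac1n\sum_ez_e$, which has mean $t$ under $\Pr_1$. For uniform $u\in U$, Hoeffding's inequality gives

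$$\Pr[|h\cdot u|>x]\le\min\big(1,\tfrac2pe^{-x^2/(2W)}\big)\le3e^{-x^2/(2WL)}.$$

So $h\cdot u-W$ is subgaussian with variance proxy $CWL$. For all real $\lambda$, it follows that

$$\mathrm E_1e^{\lambda n(\mu-t)}\le e^{Cn\lambda^2tL},\qquad{\Pr}_1[|\mu-t|>t]\le2e^{-nt/(CL)}.\tag{17}$$

Condition on signs with $|\mu-t|\le t$. The slots have at most $2k$ types $(j,s_{\ell j})$. Replace the number of slots of each type with an independent Poisson variable of the same mean. All of these variables equal their means with probability $n^{-O(k)}$. So for $0<\theta\le1$,

$$\mathrm E_1[e^{-\theta Q}\mid\text{signs}]\le e^{o(n)}\big(\mathrm E\,e^{-\theta Q^*}\big)^n .$$

Here $Q^*$ is the sum of $zz'$ over unordered pairs of points of a Poisson process with intensity $\Lambda=\frac1n\sum_e\delta_{z_e}$. We have $\int z\,d\Lambda=\mu$ and $\int z^2d\Lambda=t$. The factorial moment formula gives

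$$\mathrm EQ^*=\frac{\mu^2}2,\qquad\mathrm E(Q^*)^2=\frac{t^2}2+t\mu^2+\frac{\mu^4}4.\tag{18}$$

Let $S$ be the sum of the squares of the points. Then $Q^*\ge-S/2$, so

$$e^{-\theta Q^*}\le1-\theta Q^*+\tfrac12\theta^2(Q^*)^2e^{S/2}.$$

Tilting by $e^{S/2}$ multiplies the intensity by $e^{z^2/2}\le1+z^2$, where $z^2\le\min(1,W)$. The normalizing factor is at most $e^t$. The tilted intensity has second moment at most $t(1+\min(1,W))$, and its first moment has modulus at most $3t$. Applying (18) to it gives $\mathrm E[(Q^*)^2e^{S/2}]\le\frac12t^2(1+CqL)$. Therefore

$$\mathrm E\,e^{-\theta Q^*}\le\exp\Big(-\frac{\theta\mu^2}2+\frac{\theta^2t^2}4(1+CqL)\Big).$$

We now use $\mu^2/2\ge t^2/2+t(\mu-t)$ and average over the signs, applying (17) with $\lambda=-\theta t$. This gives

$$\mathrm E_1\big[e^{-\theta Q}\,\mathbf 1(|\mu-t|\le t)\big]\le\exp\Big(o(n)-\frac{n\theta t^2}2+\frac{n\theta^2t^2}4(1+CqL)\Big).$$

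Take $\theta=1/(1+CqL)$. Markov's inequality and the tail bound in (17) give an absolute constant $C'$ such that

$${\Pr}_1[Q\le n^{2/3}]\le\exp\Big(o(n)-\frac{nt^2}{4+C'qL}\Big).$$

Finally, choose $r$ with $\Sigma(r)=q^2/(4+C''qL)$, where $C''>8+4C'$. Then $\Sigma(r)/\ln2\le\min(1/4,q/2)$. So $r$ is in the allowed range, and

$$t^2=q^2\big(1-\Sigma(r)/\ln2\big)^2\ge\frac{q^2}{1+2q}.$$

Thus $\Sigma(r)<t^2/(4+C'qL)$, and the right side of (16) tends to 0. ∎

### Sampling With vs. Without Replacement

The transfer between the two models is standard (Achlioptas and Peres 2004). In the model with independent indices, call a constraint improper if it repeats an index or duplicates an earlier constraint. For fixed $k\ge2$ and $r$, each constraint is improper with conditional probability $O(1/n)$, given the earlier ones.

So with probability bounded away from 0, no constraint is improper. Conditioned on this event, the instance is distributed as $C_f(n,rn)$. This transfers our upper bounds.

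The expected number of improper constraints is also bounded. Hence, for $r'<r$, with high probability there are at least $r'n$ proper constraints. The first $r'n$ of them are distributed as $C_f(n,r'n)$. This transfers Theorem 2.
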